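\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hd}{\hat\delta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Booms, Slumps and Optimal Agglomeration in the Nonlocal Spatial Ramsey Model with Endogenous Productivity Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Frerick, M\"uller-F\"urstenberger, Sachs and Somorowsky on $\R^n$ over an infinite horizon, with positive local diffusion. Suppose that the saving rate is bounded below, the initial stock is large, and production takes place in a bounded convex region. Suppose also that this region is small, or that productivity is positive definite and saving is spatially uniform. Then the economy has no long-run growth rate. It alternates forever between booms, in which capital concentrates at a point, and slumps, in which capital spreads out, and we determine the limiting ratio of consecutive boom dates. For a planner with positive power utility and free disposal, none of these restrictions on geography or on the size of the stock is needed. We find the critical discount rate, prove that optimal plans exist above it, and show that their cumulative output grows at the largest feasible rate and is produced in shrinking agglomerations.
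\end{abstract}

\section{Introduction}

A central question about spatial growth models is whether the mobility of capital eventually removes regional differences. In the spatial AK model on the circle, \citet{bcf} show that detrended optimal capital converges to a uniform distribution. For Ramsey models on the real line, even the well-posedness of the infinite-horizon problem is delicate \citep{bcz}.

\citet{fa} set an agglomerative force against diffusion. In their model, productivity at time $t$ is $A_0e^{tR}$, where $R$ compares the capital within a short range $\mu$ to the capital within a longer range $\eps$. They prove that the state equation is well posed on finite time intervals. They also obtain an optimal control for a finite horizon, one space dimension and small data, with a terminal target standing in for the infinite future. A companion paper treats bounded domains \citep{fb}. Neither paper determines which force prevails, or which growth rate the endogenous productivity generates.

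We address both questions. Let the production function grow like $k^a$ with $0\le a<1$, let $\delta$ be the depreciation rate, and put
\[
\rho=\Big(\frac{\eps}{\mu}\Big)^n,\qquad g_0=\frac1{1-a},\qquad g=\frac{\rho}{1-a}.
\]
The rate $g_0$ corresponds to $R=1$, the limiting value for a large uniform stock. The rate $g$ corresponds to $R=\rho$, the limiting value at a large point mass.

Our first result is that, under a broad class of saving rules, the two forces prevail in turn. There are boom dates $t_j$ with
\[
\frac{t_{j+1}}{t_j}\longrightarrow\frac{\rho+(1-a)\delta}{1+(1-a)\delta}.
\]
At these dates, the capital $K$ of the productive region is concentrated near one point and equals $e^{(g+o(1))t_j}$. It then decays at the rate $\delta$ and becomes uniform, until it has fallen to $e^{(g_0+o(1))t}$. The next boom is completed within a bounded time. None of these exponents depends on the strength of diffusion. Theorem \ref{cycles} proves this for saving rates bounded below, a large initial stock and a bounded convex productive region. The region must have diameter at most $\mu$, unless $A_0$ is positive definite and the saving rate is spatially uniform, in which case its size is arbitrary.

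Our second result concerns the infinite-horizon planner, with utility $c^\theta$, $0<\theta<1$, discount rate $\tau$, free disposal and the constraint $k\ge0$. Here the dimension is arbitrary, the initial stock need not be large, and the data may be spatially constant. Infinite welfare is attainable if $\tau<\theta g$, and an optimal plan exists if $\tau>\theta g$ (Theorem \ref{existence}). Along every optimal plan, cumulative output is $e^{gT}$ up to a power of $T$. Nearly all of it is produced in agglomerations of radius $O(\sqrt{\log T/T})$ (Theorem \ref{agglomeration}).

Closest to these results are the following. \citet{bxy} give conditions for optimal agglomeration when capital is immobile. \citet{sxy} prove the existence of infinite-horizon equilibria with immobile capital and spillovers, and we share their treatment of the accumulation equation as an inequality. \citet{ksx} use matched asymptotics and numerics to find spikes and Hopf oscillations in a Solow model with labor migration and small capital diffusion. Our rescaling at the start of a boom is the Frank-Kamenetskii scaling of combustion theory \citep{be}, and Jensen's inequality is used there as in the blow-up argument of \citet{kaplan}. Concentration on the maxima of a large exponent is familiar from \citet{pb}.

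\section{The Model}

Let $G_\varsigma$ be the centered Gaussian density on $\R^n$ with covariance $\varsigma\,\mathrm{Id}$, and let $\Gamma_\nu=G_{\nu^2}$. We fix $\alpha,\delta,\xi>0$, $\beta\ge0$ and $0<\mu<\eps$. The capital accumulation equation is
\begin{equation}\label{state}
k_t-\cL k+\delta k=\cP(k)-c\quad\text{on }\R^n\times(0,\infty),\qquad k(\cdot,0)=k_0,
\end{equation}
where $\cL k=\alpha\Delta k+\beta(\Gamma_\eps*k-k)$ and
\[
\cP(k)=A_0\,e^{tR}\,p(k),\qquad R=\frac{\Gamma_\mu*\phi(k)}{\Gamma_\eps*\phi(k)+\xi}.
\]
The following assumption holds throughout.

\begin{ass}\label{A}
a) The function $p:\R\to[0,\infty)$ is continuous, vanishes on $(-\infty,0]$ and is concave on $[0,\infty)$. For some $a\in[0,1)$ we have $p(k)/k^a\to p_\infty\in(0,\infty)$ as $k\to\infty$. For some $a_1\in(0,1]$ we have $p(k)\le Ck^{a_1}$ on $[0,1]$.

b) The function $\phi$ is continuous and positive, and $\phi(k)-|k|$ is bounded.

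c) The functions $A_0,k_0\in L^\infty(\R^n)$ are nonnegative, $k_0\ne0$, and $A_0$ has a positive lower bound on some ball.
\end{ass}

The bounded production functions of \citet{fa}, with concavity read on $[0,\infty)$, form the case $a=0$. Their example $\phi(k)=\sqrt{k^2+\eta}$ is admitted, and so is Cobb--Douglas production. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line.

For bounded $k\ge0$, we measure the dispersion of capital around $x$ by
\[
\Sigma(x)=\frac{\int\min\{1,|x-y|^2\}\,\Gamma_\eps(x-y)k(y)\,dy}{\Gamma_\eps*k(x)},
\]
with $\Sigma=1$ if $k=0$. The bound $R\le\rho$ is Lemma 2.1 of \citet{fa}. We need to know when it is nearly attained.

\begin{lemma}\label{ratio}
We always have $R\le\rho$, and $R\le\rho-\kappa\Sigma$ if $k\ge0$. If $x,x'$ lie in a bounded set $Q$ and $\Sigma(x),\Sigma(x')\le\eta$, then $|x-x'|\le C_Q\sqrt\eta$.
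\end{lemma}

\begin{proof}
The identity $\Gamma_\mu(z)=\rho\Gamma_\eps(z)\exp(-(\mu^{-2}-\eps^{-2})|z|^2/2)$ gives $\rho\Gamma_\eps-\Gamma_\mu\ge\kappa\min\{1,|z|^2\}\Gamma_\eps$, hence $R\le\rho$. For $k\ge0$ we have $\kappa k\le\phi(k)\le k+C$. Since $\Sigma\le1$,
\[
\rho-R\ge\frac{\kappa\Sigma\,\Gamma_\eps*k+\rho\xi}{\Gamma_\eps*k+C}\ge\kappa\Sigma .
\]
For the last claim we may assume $\eta<1/2$ and $\Gamma_\eps*k(x)\ge\Gamma_\eps*k(x')$. At least half of $\Gamma_\eps*k(x)$ comes from points $y$ with $|y-x|\le\sqrt{2\eta}$. These satisfy $\Gamma_\eps(x'-y)\ge\kappa_Q\Gamma_\eps(x-y)$. Thus $\eta\ge\Sigma(x')\ge\kappa_Q(|x-x'|-\sqrt{2\eta})_+^2$.
\end{proof}

The semigroup $e^{s\cL}$ is convolution with $H_s=\mathbb E\,G_{2\alpha s+\eps^2\Pi_s}$, where $\Pi_s$ is a Poisson variable with mean $\beta s$. We put
\[
J=\Gamma_\mu-\Gamma_\eps,\qquad h(s)=\Big(\frac{\eps^2+2\alpha s}{\mu^2+2\alpha s}\Big)^{n/2}.
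\]
The function $h$ decreases strictly from $h(0)=\rho$, and $1<h(s)\le1+C/(1+s)$.

\begin{lemma}\label{kernel}
Let $\Omega$ be compact and convex, with nonempty interior and diameter $d$. For $s\ge0$:
\begin{enumerate}
\item[(i)] $\Gamma_\mu*H_s\le h(s)\,\Gamma_\eps*H_s$.
\item[(ii)] $\Gamma_\eps*H_s\le C(1+s)^{-n/2}$ and $|\nabla\Gamma_\eps*H_s|\le C(1+s)^{-(n+1)/2}$. Also $\Gamma_\eps*H_s(z)\ge\kappa(1+s)^{-n/2}$ for $|z|\le d$. For $s\ge1$ the same bounds hold for $H_s$.
\item[(iii)] $|J*H_s|\le C(1+s)^{-n/2-1}$ and $|\nabla J*H_s|\le C(1+s)^{-(n+3)/2}$.
\item[(iv)] For $y\in\Omega$,
\[
\int_\Omega J*H_s(x-y)\,dx\ge\kappa(1+s)^{-n/2-1},\qquad \int_\Omega H_s(x-y)\,dx\ge\kappa(1+s)^{-n/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The variances $\varsigma$ occurring in $H_s$ are at least $2\alpha s$ and have mean at most $Cs$. Part (i) and the upper bounds follow from the formula for $G_\varsigma$, using $J*G_\varsigma=-\int_{\mu^2}^{\eps^2}\partial_\varsigma G_{\varsigma+w}\,dw$ in (iii). The lower bound in (ii) follows from Jensen's inequality for $\varsigma\mapsto\varsigma^{-n/2}$.

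The integral $\int_\Omega G_\varsigma(x-y)\,dx$ is the standard Gaussian measure of $\varsigma^{-1/2}(\Omega-y)$. By convexity, these sets shrink as $\varsigma$ increases. Hence
\[
\int_\Omega J*G_\varsigma(x-y)\,dx\ge G_1(0)e^{-d^2/(2\mu^2)}|\Omega|\big((\varsigma+\mu^2)^{-n/2}-(\varsigma+\eps^2)^{-n/2}\big).
\]
The right side is at least $\kappa(1+\varsigma)^{-n/2-1}$, and Jensen's inequality gives the first bound in (iv). The same monotonicity reduces the second bound to (ii).
\end{proof}

\section{Long-Run Behavior of the Capital Accumulation Equation}

In this section consumption follows a saving rule. We consider any mild solution of (\ref{state}) that is bounded on finite time intervals. If $p$ and $\phi$ are Lipschitz, the usual contraction argument gives exactly one for each rule below.

\begin{ass}\label{B}
a) $A_0$ vanishes outside a compact convex set $\Omega$ with nonempty interior and diameter $d$. It has a positive lower bound on each compact subset of the interior, and $\log A_0\in L^1(\Omega)$.

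b) $c=(1-\sigma)\cP(k)+c_b$, where $\sigma(x,t)$ and $c_b(x,t)$ are measurable, $0<\sigma_0\le\sigma\le1$ and $|c_b|\le\bar c$.

c) $K_0:=\int k_0<\infty$ and $\int_\Omega k_0\ge\pi_0K_0$, where $\pi_0>0$.

d) At least one of the following holds.
\begin{enumerate}
\item[(I)] $d\le\mu$.
\item[(II)] $A_0$ is continuous and has a nonnegative Fourier transform, and $\sigma$ depends only on $t$.
\end{enumerate}
\end{ass}

Part b) covers constant saving rates. It also covers every control in the model admissible set $0\le c\le c_{max}$ of \citet{fa}, by taking $\sigma=1$. Case (II) contains $A_0=\prod_i(1-|x_i|/l)_+$ for every $l>0$. Constants in this section may depend on the model, $\sigma_0$, $\bar c$ and $\pi_0$, but not otherwise on $k_0$, $\sigma$ or $c_b$.

We abbreviate $\hd=(1-a)\delta$, $\lambda_+=g+\delta$ and $\lambda_-=g_0+\delta$, so that $(1-a)\lambda_+=\rho+\hd$ and $(1-a)\lambda_-=1+\hd$. To remove depreciation, we define
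\[
f=e^{\delta t}\sigma\cP(k),\qquad v(t)=H_t*k_0+\int_0^tH_{t-s}*f(s)\,ds .
\]
Then $f,v\ge0$, $f$ is supported in $\Omega$, and $|k-e^{-\delta t}v|\le\bar c/\delta$. Let
\[
I=\int f\,dx,\quad M=\int v\,dx,\quad N=\Gamma_\mu*v,\quad D=\Gamma_\eps*v,\quad r=N/D,
\]
so that $M'=I$. From $\phi(k)=e^{-\delta t}v+O(1)$ and Lemma \ref{kernel}(iv) we obtain
\begin{equation}\label{basic}
|R-r|\le Ce^{\delta t}/D,\qquad \kappa(1+t)^{-n/2}M\le\int_\Omega v\le M.
\end{equation}
Since $p(k)\le C(1+k_+^a)$, Jensen's inequality gives
\begin{equation}\label{Iup}
I\le C\exp\big((\hd+\max_\Omega R)t\big)\Big(e^{\delta t}+\int_\Omega v\Big)^a .
\end{equation}
In particular $(M+e^{\delta t})'\le Ce^{(\rho+\hd)t}(M+e^{\delta t})^a$, and therefore
\begin{equation}\label{Mup}
M(t)\le C(K_0+e^{\lambda_+t}).
\end{equation}

The proof passes from one cycle to the next through the following states. The constant $\eta_0$ is fixed in Lemma \ref{quiet}.

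\begin{definition}
A time $S\ge2$ is {\rm quiet} if $M(S)\ge e^{(\lambda_+-\eta_0)S}$ and
\begin{equation}\label{Q}
\Gamma_\mu*H_s*v(S)\le(\rho-2\eta_0)\,\Gamma_\eps*H_s*v(S)\quad\text{on $\Omega$, for all }s\ge0 .
\end{equation}
\end{definition}

\begin{lemma}\label{quiet}
There is $\eta_0>0$ with $\rho-2\eta_0>1$ such that (\ref{Q}) holds whenever $S\ge2$ and
\begin{equation}\label{slow}
M(S)-M(S-1)\le e^{\lambda_++1}\big(M(S-1)-M(S-2)\big).
\end{equation}
If $K_0$ is large, then $S=(\log K_0)/(\lambda_++1)$ is quiet.
\end{lemma}

\begin{proof}
For $s\ge1$ the quotient of the two convolutions in (\ref{Q}) is at most $h(1)$. For $s\le1$, write $H_s*v(S)=v_1+v_2$ with $v_1=H_{1+s}*v(S-1)$. On $\Omega$ we have
\[
\Gamma_\eps*v_1\ge\kappa(M(S-1)-M(S-2)),\qquad\Gamma_\eps*v_2\le C(M(S)-M(S-1)).
\]
So (\ref{slow}) gives $\Gamma_\eps*v_2\le C_0\,\Gamma_\eps*v_1$. By Lemma \ref{kernel}(i), the quotient is at most $(h(1)+\rho C_0)/(1+C_0)$. This number lies in $(h(1),\rho)$, and we call it $\rho-2\eta_0$.

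If $K_0=e^{(\lambda_++1)S}$, then (\ref{Iup}) and (\ref{Mup}) give $M(S)-K_0\le CK_0e^{-(1-a)S}$. By Lemma \ref{kernel}, the quotient is at most $h(S)+C(1+S)^{n/2}e^{-(1-a)S}$ for all $s\ge0$. This tends to $1$ as $S\to\infty$.
\end{proof}

We now follow one cycle. Fix a quiet time $S$, and define $T$ and $B$ by
\[
M(S)=e^{\lambda_-T},\qquad B=T^{-n/2}M(S).
\]
Quietness gives
\begin{equation}\label{ST}
(\rho+\hd-\eta_0)S\le(1+\hd)T,\quad\text{and so}\quad S\le(1-\kappa)T.
\end{equation}
We assume that $T$ is large. The symbol $o(1)$ refers to $T\to\infty$, uniformly over solutions and quiet times. For $t\ge S$, we separate old from new capital:
\[
b(t)=H_{t-S}*v(S),\quad u=v-b,\quad m=\int u\,dx=M-M(S),\quad W=\frac{Tm}{B}.
\]
Lemma \ref{kernel} gives $\Gamma_\eps*b\ge\kappa B$ on $\Omega\times[S,T]$. Since $Be^{-\delta T}=T^{-n/2}e^{g_0T}$, (\ref{basic}) shows that $t|R-r|=o(1)$ there. For $(S+T)/2\le t\le T$, the same lemma gives $b\ge\kappa B$ on $\Omega$ and
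\begin{equation}\label{b}
\begin{gathered}
b+\Gamma_\eps*b\le CB,\qquad|\nabla b|+|\nabla\Gamma_\eps*b|\le CBT^{-1/2},\\
|J*b|\le CBT^{-1},\qquad|\nabla J*b|\le CBT^{-3/2}.
\end{gathered}
\end{equation}
For these times $k$ is large on $\Omega$, and hence
\begin{equation}\label{f}
f=(p_\infty+o(1))\,\sigma A_0\,e^{(\hd+r)t}v^a .
\end{equation}

The next lemma shows that investment is negligible almost up to time $T$, and then explodes.

\begin{lemma}\label{ignition}
There are a constant $L$ and a time $s_0=T-O(\log T)$ with $s_0+L\le T$ such that $W(s_0-\sqrt T)=o(1)$, $W(s_0)\le1$, $W(s_0+L-1)\ge T$, and
\begin{equation}\label{runaway}
W'\ge\kappa\,e^{\kappa\min\{W,T\}}\quad\text{on }[s_0,s_0+L].
\end{equation}
\end{lemma}

\begin{proof}
As long as $W\le1$ and $t\le T$, Lemma \ref{kernel}(i) and (\ref{Q}) give
\[
r\le\min\{\rho-2\eta_0,\,h(t-S)\}+C/T\quad\text{on }\Omega .
\]
We insert this into (\ref{Iup}), using $M\le2M(S)$. On $[S,S+\sqrt T]$, (\ref{ST}) yields
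\[
I/M(S)\le\exp\big((\rho+\hd-2\eta_0)S-(1+\hd)T+C\sqrt T\big)\le e^{-\kappa T}.
\]
On $[S+\sqrt T,(S+T)/2]$ we get
\[
I/M(S)\le\exp\big((1+\hd)(t-T)+C\sqrt T\big)\le e^{-\kappa T}.
\]
Afterwards $r\le1+C/T$ and $\int_\Omega v\le CB$, so that
\[
W'\le C\lambda(t),\qquad\lambda(t):=TB^{a-1}e^{(1+\hd)t}.
\]
Altogether $W\le e^{-\kappa T}+C\lambda$. Define $s_0$ by $C\lambda(s_0)=1/2$, with this constant $C$. Then
\[
(1+\hd)(T-s_0)=\big(1+(1-a)n/2\big)\log T+O(1).
\]
By continuity, $W<1$ on $[S,s_0]$, and $W(s_0-\sqrt T)=o(1)$.

Now let $s_0\le t\le T$. By Lemma \ref{kernel}(ii) and Assumption \ref{B}c), $\max_\Omega D\le C\min_\Omega D$. The probability measure $d\pi=D\,dx/\int_\Omega D$ on $\Omega$ therefore has a density between $\kappa$ and $C$. By Lemma \ref{kernel}(iv), every past investment contributes positively to $\int_\Omega J*v$. The contribution of $k_0$ is at least $-C(1+t)^{-1}\int_\Omega D$, by parts (ii) and (iii). Since $\int_\Omega D\le C(B+m)$,
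\[
\int r\,d\pi=1+\frac{\int_\Omega J*v}{\int_\Omega D}\ge1-\frac Ct+\kappa(1+t-s_0)^{-n/2-1}\,\frac{m(t)-m(s_0)}{B+m(t)} .
\]
The last fraction, multiplied by $t$, is at least $(\min\{W,T\}-1)/4$. From (\ref{f}), $v\ge\kappa B$ and Jensen's inequality,
\[
I\ge\kappa B^ae^{\hd t}\exp\Big(\int\log A_0\,d\pi+t\int r\,d\pi\Big).
\]
As $\lambda(s_0)$ is a constant, we conclude that
\[
W'\ge\kappa\,e^{(1+\hd)(t-s_0)}\exp\big(\kappa(1+t-s_0)^{-n/2-1}\min\{W,T\}\big).
\]
Put $\kappa_L=\kappa(1+L)^{-n/2-1}$. If $W<T$ on $[s_0,s_0+L-1]$, integration of $W'e^{-\kappa_LW}$ gives $1/\kappa_L\ge\kappa(e^{(1+\hd)(L-1)}-1)$. This is false for a large constant $L$, which we now fix.
\end{proof}

To find the height of the boom, we must show that investment selects a single location. The following lemma supplies the contraction.

\begin{lemma}\label{contraction}
There is $V_0>0$ with the following property. Let $F$ be a probability measure on $\Omega$ with mean $\bar y$ and variance $V=\int|y-\bar y|^2dF$. Let $\Psi=\Gamma_\mu-\bar r\,\Gamma_\eps$ with $0\le\bar r\le\rho$. If $d\le\mu$ or $V\le V_0$, then each $x\in\Omega$ with $\Psi*F(x)\ge\Psi*F(\bar y)-\eta$ satisfies
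\[
|x-\bar y|^2\le\tfrac23V+C\eta .
\]
\end{lemma}

\begin{proof}
Put $\vartheta=\bar r/\rho$, $\iota=\mu^2/\eps^2$ and $s=|z|^2/(2\mu^2)$. Then
\[
(1-\vartheta\iota)se^{-s}\le\frac{\Psi(0)-\Psi(z)}{\Gamma_\mu(0)}=1-e^{-s}-\vartheta(1-e^{-\iota s})\le(1-\vartheta\iota)s .
\]
Indeed, all terms are affine in $\vartheta$, and the cases $\vartheta=0,1$ follow from the mean value theorem. Thus, for some $\gamma_0\ge\kappa$,
\[
\gamma_0e^{-d^2/(2\mu^2)}|z|^2\le\Psi(0)-\Psi(z)\le\gamma_0|z|^2\qquad(|z|\le d).
\]
If $d\le\mu$, integration against $F$ gives
\[
\gamma_0e^{-1/2}(|x-\bar y|^2+V)\le\Psi(0)-\Psi*F(x)\le\gamma_0V+\eta,
\]
which suffices because $\sqrt e-1<2/3$.

For general $d$, let $z=x-\bar y$. The Hessian of $y\mapsto\Psi(x-y)-\Psi(\bar y-y)$ is bounded by $C|z|$. Taylor's formula at $\bar y$ gives $-\eta\le-\kappa|z|^2+CV|z|$. Hence $|z|^2\le CV^2+C\eta$, which suffices for small $V$.
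\end{proof}

For a large constant $\Lambda$, define $s_1<s_2$ by $W(s_1)=\Lambda$ and $W(s_2)=\Lambda^2$. For $t>s_1$ let
\[
m_1(t)=M(t)-M(s_1),\qquad F_t=\frac1{m_1(t)}\int_{s_1}^tf(s)\,ds,
\]
and let $\bar y(t)$ and $V(t)$ be the mean and variance of $F_t$. In case (II), positive definiteness provides the small variance needed to start the contraction.

\begin{lemma}\label{posdef}
In case (II), $V(s_2)\le V_0/2$ if first $\Lambda$ and then $T$ is chosen large.
\end{lemma}

\begin{proof}
Here $A_0$ is even and $0$ is an interior point of $\Omega$. Let $s_-=s_0-\sqrt T$, $w=Tu/B$ and $B_0(t)=\Gamma_\eps*b(0,t)$. On $[s_-,s_2]$ we have $\|w\|_{L^1}=W\le\Lambda^2$. By (\ref{b}), uniformly on $\Omega$, $D=B_0(1+o(1))$ and
\[
t(r-1)=\frac{t\,J*b(0,t)}{B_0}+\ell_2(t)\,J*w+o(1),\qquad \ell_2=\frac{tB}{TB_0}\in[\kappa,C].
\]
Also $(v/b(0,t))^a-1=o(1)$ in $L^1(\Omega)$. Since $\sigma$ depends only on $t$, (\ref{f}) becomes
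\[
Tf/B=\ell_1(t)\big(A_0e^{\ell_2J*w}+o(1)\big),
\]
where $\ell_1>0$ is a scalar function and the error is measured in $L^1$. It follows that $W'\ge\kappa_\Lambda\ell_1$, so $\int_{s_-}^{s_2}\ell_1\le C_\Lambda$.

We compare $w$ with the solution of
\[
\bar w(t)=\int_{s_-}^tH_{t-s}*\bar f(s)\,ds,\qquad\bar f=\ell_1A_0e^{\ell_2J*\bar w}.
\]
We have $\|w(s_-)\|_{L^1}=o(1)$, and the nonlinearity is Lipschitz on bounded subsets of $L^1$. Gronwall's inequality shows that $\bar w$ exists up to $s_2$, that $\sup_t\|w-\bar w\|_{L^1}=o(1)$, and that $Tf/B-\bar f=o(1)$ in $L^1(\R^n\times(s_-,s_2))$.

The Fourier transforms of $A_0$, $H_s$ and $J$ are nonnegative. Products and exponentials of continuous positive definite functions are positive definite. Picard iteration on successive intervals therefore shows that $\bar w$ and $\bar f$ have nonnegative Fourier transforms.

Let $t\in[s_1,s_2]$ and $\bar W=\|\bar w(t)\|_{L^1}\ge\Lambda/2$. At least half of this mass was added after $s_0$, and $t-s_0\le L$. At frequencies $|z|\le1/d$, the transform of $\bar f(s)$ is at least $\cos(1)\|\bar f(s)\|_{L^1}$. That of $H_s$ is at least $\kappa$ for $s\le L$. So the transform of $\bar w(t)$ is at least $\kappa\bar W$ there. Since $\hat J(z)>0$ for $z\ne0$, Fourier inversion gives
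\[
\kappa\bar W|x|^2\le J*\bar w(0,t)-J*\bar w(x,t)\le C\bar W|x|\qquad(x\in\Omega),
\]
with constants independent of $\Lambda$. Comparison with a ball of radius $\kappa l^2$ about $0$ shows that the share of $\bar f(t)$ in $\{|x|>l\}$ is at most $C_le^{-\kappa l^2\Lambda}$. For large $\Lambda$, the normalized second moment of $\bar f(t)$ is thus at most $V_0/4$. Integrating over $[s_1,s_2]$ proves the claim.
\end{proof}

\begin{lemma}\label{boom}
Let $\eta>0$ be small. If $T$ is large, depending on $\eta$, there are $s_3\in[s_0,s_0+L]$ and $\bar x\in\Omega$ such that
\begin{gather*}
M(s_3)-M(s_3-1)\ge e^{(\lambda_+-C\eta)T},\\
\int_\Omega|x-\bar x|^2v(x,s_3)\,dx\le C\eta\int_\Omega v(x,s_3)\,dx .
\end{gather*}
\end{lemma}

\begin{proof}
We choose $\Lambda\ge1/\eta$ large depending on $\eta$, and then $T$ large. Constants without a subscript $\eta$ depend on none of these three numbers. Put $s_3=s_1+\eta$. By (\ref{runaway}), $W$ rises from $\Lambda$ to $T$ within time $Ce^{-\kappa\Lambda}\le\eta/2$, and
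\begin{equation}\label{huge}
W\ge\kappa\eta\,e^{\kappa T}\quad\text{on }[s_1+3\eta/4,\,s_3].
\end{equation}
In Steps 1 to 3 let $t\in[s_2,s_3]$, and put
\[
\bar r=\max_\Omega r(\cdot,t),\quad\Psi=\Gamma_\mu-\bar r\,\Gamma_\eps,\quad Z=e^{(\hd+\bar r)t},\quad\Theta=\frac{tm}{B+m}\ge\kappa\Lambda^2 .
\]

\emph{Step 1: the shape of $r$.} We have $m_1\ge(1-\eta)m$ and $\|\Gamma_\nu*H_s-\Gamma_\nu\|_\infty\le Cs$ for $\nu\in\{\mu,\eps\}$. Hence
\begin{equation}\label{fresh}
\Gamma_\nu*u=m\big(\Gamma_\nu*F_t+O(\eta)\big),\qquad\kappa(B+m)\le D\le C(B+m)\ \text{ on }\Omega .
\end{equation}
By (\ref{b}) and $B/T\le m/\Lambda^2$, we have $|\bar r-1|\le Cm/B$. So the oscillation of $\Psi*b=J*b+(1-\bar r)\Gamma_\eps*b$ on $\Omega$ is at most $CB/T+CmT^{-1/2}\le C\eta m$. The function $\Psi*v=(r-\bar r)D$ has maximum $0$ on $\Omega$. With $E=\max_\Omega\Psi*F_t-\Psi*F_t$, we obtain $(\bar r-r)D=m(E+O(\eta))$, and therefore
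\begin{equation}\label{shape}
\kappa\Theta(E-C\eta)_+\le t(\bar r-r)\le C\Theta(E+\eta)\quad\text{on }\Omega .
\end{equation}

\emph{Step 2: a lower bound on investment.} We claim that
\begin{equation}\label{Ilow}
I(t)\ge\kappa_\eta Ze^{-C\eta\Theta}(B+m)^a .
\end{equation}
The function $E$ has Lipschitz constant at most $C$. Shrinking a fixed interior ball of $\Omega$ towards a zero of $E$ gives a ball $Q\subset\{E\le\eta\}$ of radius $\kappa\eta$, at distance at least $\kappa\eta$ from $\partial\Omega$. On $Q$ we have $A_0\ge\kappa_\eta$ and $t(\bar r-r)\le C\eta\Theta$. If $m\le B$, the claim follows from (\ref{f}) and $v\ge\kappa B$.

Suppose $m=m(t)>B$, so that $t/2\le\Theta\le t$. Choose $t'\in[s_2,t]$ with $m(t')=(1-\eta)m$. We have $\partial_t(\Gamma_\nu*v)=\Gamma_\nu*f+(\cL\Gamma_\nu)*v$, the last term is $O(B+m)$, and $t-t'\le\eta$. So $N$ and $D$ vary by $O(\eta m)$ on $[t',t]$, and $r$ varies by $O(\eta)$ on $\Omega$. Integrating (\ref{f}) gives
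\[
\eta m\le C(t-t')Ze^{C\eta t}m^a .
\]
Let $v_Q(s)=\inf_Qv(\cdot,s)>0$. Lemma \ref{kernel}(iv), applied to $Q$, and Duhamel's formula give
\[
v_Q(s)\ge\kappa_\eta Ze^{-C\eta t}\int_{t'}^sv_Q^a\qquad(t'\le s\le t).
\]
Solving this inequality, we find
\[
v_Q(t)^{1-a}\ge\kappa_\eta(t-t')Ze^{-C\eta t}\ge\kappa_\eta e^{-C\eta t}m^{1-a}.
\]
Integration of (\ref{f}) over $Q$ now proves (\ref{Ilow}).

\emph{Step 3: the variance contracts.} By (\ref{f}), (\ref{shape}) and Jensen's inequality,
\[
\int_{\{E>C_1\eta\}}f\le CZe^{-\kappa(C_1-C)\eta\Theta}(B+m)^a .
\]
For a suitable constant $C_1$, (\ref{Ilow}) bounds this by $C_\eta e^{-\eta\Theta}I$. That is at most $\eta I$ when $\Lambda$ is large. On the rest of $\Omega$ we apply Lemma \ref{contraction}. Since $(m_1V)'=\int|x-\bar y|^2f\,dx$, we obtain
\[
V'\le\frac{m_1'}{m_1}\Big(-\frac V3+C_2\eta\Big)
\]
as long as $d\le\mu$ or $V\le V_0$. In case (II), this inequality and Lemma \ref{posdef} keep $V\le V_0/2$, provided that $6C_2\eta<V_0$. In both cases,
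\[
V(t)\le3C_2\eta+d^2\big(m_1(s_2)/m_1(t)\big)^{1/3}.
\]

\emph{Step 4: conclusion.} On the interval in (\ref{huge}) we now have $V\le C\eta$ and $M(s_1)=o(m)$. By (\ref{fresh}),
\[
\bar r\ge r(\bar y,t)\ge\Gamma_\mu(0)/\Gamma_\eps(0)-C\eta=\rho-C\eta .
\]
So (\ref{Ilow}) gives $m'\ge\kappa_\eta e^{(\rho+\hd-C\eta)T}m^a$ there. Integration yields $m_1(s_3)\ge e^{(\lambda_+-C\eta)T}$, which implies the first claim.

Apart from the mass $M(s_1)=o(m)$, the stock $v(s_3)$ was invested after $s_1$ and has diffused for a time at most $\eta$. This part has second moment at most $m_1(V+C\eta)$ about $\bar x=\bar y(s_3)$. By Lemma \ref{kernel}(iv), it has mass at least $\kappa m_1$ in $\Omega$. The second claim follows.
\end{proof}

We can now describe the whole trajectory. Let $K(t)=\int_\Omega k(x,t)\,dx$.

\begin{theorem}\label{cycles}
Let Assumptions \ref{A} and \ref{B} hold. There are constants $K_*$ and $L$ such that every solution with $K_0\ge K_*$ admits times $t_1<t_2<\cdots\to\infty$ and points $x_j\in\Omega$ with the following properties.
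\begin{enumerate}
\item[(i)] $\displaystyle\frac{t_{j+1}}{t_j}\to q:=\frac{\rho+(1-a)\delta}{1+(1-a)\delta}>1$.
\item[(ii)] $\log K(t)=g\,t_j-\delta(t-t_j)+o(t_j)$, uniformly for $t_j\le t\le t_{j+1}-L$.
\item[(iii)] $\displaystyle\liminf_{t\to\infty}\frac{\log K(t)}t=g_0<g=\limsup_{t\to\infty}\frac{\log K(t)}t$.
\item[(iv)] $K(t_j)^{-1}\int_\Omega|x-x_j|^2|k(x,t_j)|\,dx\to0$, whereas $k(\cdot,t)/K(t)\to1/|\Omega|$ in $L^1(\Omega)$ along $t=t_j-L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S$ be quiet with $T$ large. We apply Lemma \ref{boom} with $\eta=\eta(T)$ tending to zero sufficiently slowly. Put $y_i=M(s_3+i)-M(s_3+i-1)$ for integers $i\ge0$. Then $y_0\ge e^{(\lambda_+-o(1))T}$. Since $K_0\le M(S)=e^{\lambda_-T}$, (\ref{Mup}) gives $y_i\le Ce^{\lambda_+(T+i)}$.

Hence there is a first $i\ge1$ with $y_i\le e^{\lambda_++1}y_{i-1}$, and it satisfies $e^{i-1}\le Ce^{\lambda_+T}/y_0$. In particular $i=o(T)$. The time $S'=s_3+i=(1+o(1))T$ satisfies (\ref{slow}), and $\log M(S')=(\lambda_++o(1))T$. Thus $S'$ is quiet, and its associated time is $T'=(\lambda_+/\lambda_-+o(1))T$. Note that $\lambda_+/\lambda_-=q$.

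Lemma \ref{quiet} provides a first quiet time $S_1$, with $T_1$ as large as we wish if $K_*$ is large. Iteration gives quiet times $S_j$ with $T_j\to\infty$ and $T_{j+1}/T_j\to q$. Let $t_j$ and $x_j$ be the values of $s_3$ and $\bar x$ in the $j$th cycle. As $t_j=T_j-O(\log T_j)$, we have (i).

The time $t_{j+1}-L$ does not exceed the time $s_0$ of cycle $j+1$. So on $[t_j,t_{j+1}-L]$,
\[
M(t_j)\le M(t)\le2M(S_{j+1}),\quad\text{whence}\quad\log M(t)=\lambda_+t_j+o(t_j).
\]
On $[S_j,S_{j+1}]$ we have $M(t)\ge e^{\lambda_-t}$: for $t\le T_j$ by the definition of $T_j$, and for larger $t$ because $M(t)\ge M(t_j)$. Therefore (\ref{basic}) gives $\log K=\log M-\delta t+O(\log t)$. This proves (ii). Together with (\ref{Mup}), it also shows that $(\log K)/t$ lies asymptotically in $[g_0,g]$. By (i) and (ii), the two endpoints are approached along $t_j-L$ and $t_j$, which proves (iii).

The first part of (iv) follows from Lemma \ref{boom} and $|k-e^{-\delta t}v|\le\bar c/\delta$. At $t=t_j-L$ we have $\|u\|_{L^1}\le B/T$ in cycle $j$, while $b\ge\kappa B$ and $|\nabla b|\le CBT^{-1/2}$ on $\Omega$. This gives the second part.
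\end{proof}

\section{The Ramsey Optimum -- Existence and Agglomeration}

We drop Assumption \ref{B} and let a planner choose consumption. For $0<\theta<1$ and $\tau,\gamma>0$, the planner maximizes
\[
\mathcal W(c)=\int_0^\infty\!\!\int_{\R^n}c^\theta e^{-\tau t-\gamma|x|^2}\,dx\,dt .
\]
Capital must remain nonnegative and may be discarded.

\begin{definition}
A {\rm plan} is a pair $(k,c)$ of nonnegative measurable functions, with $k$ bounded on finite time intervals, such that
\begin{equation}\label{plan}
\iint c\,\zeta\le\int k_0\,\zeta(\cdot,0)+\iint\big[k(\zeta_t+\cL\zeta-\delta\zeta)+\cP(k)\zeta\big]
\end{equation}
for every smooth $\zeta\ge0$ that vanishes for large $t$ and, with its derivatives, decays exponentially in $x$.
\end{definition}

Let $\psi(x)=\exp(-\gamma_1\sqrt{1+|x|^2})$, with $\gamma_1>0$ so small that $\cL\psi\le\delta\psi$. We write $\mathsf K(t)$, $\mathsf Y(t)$ and $\mathsf C(t)$ for the integrals of $k$, $\cP(k)$ and $c$ against $\psi$.

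Call a time \emph{regular} if it is $0$ or a Lebesgue point of $t\mapsto k(t)\in L^1(\psi\,dx)$. Almost every time is regular. Cutting off $\zeta$ in time shows that (\ref{plan}) holds between regular times $s<t$, with initial stock $k(s)$ and the term $\int k(t)\zeta(t)$ added on the left. In particular, a plan may be replaced after a regular time by any plan starting from the stock reached.

Let $\mathcal W(s,t)$ be the welfare collected during $(s,t)$, and put $\omega=\tau-\theta g$.

\begin{lemma}\label{apriori}
Every plan satisfies $k,\cP(k)\le Ce^{gt}$. For regular $s<t$,
\begin{equation}\label{budget}
\int_s^t\mathsf C\le\mathsf K(s)+\int_s^t\mathsf Y,\qquad\mathcal W(s,t)\le Ce^{-\tau s}\Big(\int_s^t\mathsf C\Big)^\theta,
\end{equation}
and the second bound holds for all $s<t$. If $\omega>0$, then $\mathcal W(T,\infty)\le Ce^{-\omega T}$.
\end{lemma}

\begin{proof}
Testing with $\zeta(s)=e^{-\delta(t-s)}H_{t-s}*\zeta_0$ for smooth, compactly supported $\zeta_0\ge0$ gives
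\[
\|k(t)\|_\infty\le C+C\int_0^te^{\rho s}(1+\|k(s)\|_\infty)^a\,ds .
\]
Hence $k\le Ce^{gt}$, and $\cP(k)\le Ce^{gt}$ because $\rho+ag=g$. Testing with $\psi$ gives the first bound in (\ref{budget}). The second is H\"older's inequality, since $e^{-\gamma|x|^2}\le C\psi$. Thus $\int_0^T\mathsf C\le Ce^{gT}$, and summation over unit intervals gives the last claim.
\end{proof}

The planner can recover the largest growth rate in a short time, even from an extremely small stock. Put $N_0=n/2+6a\theta/(1-a)$.

\begin{lemma}\label{restart}
There is $\kappa_0>0$ such that the following holds for every sufficiently large $T_0$. Write $\hat t=\max\{t,T_0\}$. If $t$ is regular and $\mathsf K(t)\ge e^{-\hat t^2}$, the plan can be replaced after $t$ so that
\[
\mathcal W(\hat t+2,\hat t+3)\ge\underline v(t):=\kappa_0\,\hat t^{\,-N_0}e^{-\omega\hat t},
\]
the time $\hat t+3$ is regular, and $\mathsf K(\hat t+3)\ge1$.
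\end{lemma}

\begin{proof}
Write $T=\hat t$. Since $k(t)\le Ce^{gT}$, the ball $|x|\le CT^2$ contains capital at least $e^{-T^2}/2$. Until time $T+1$, we consume nothing and discard all output. Let $x_0$ be the center of a ball on which $A_0\ge\kappa$. From $H_s\ge e^{-\beta s}G_{2\alpha s}$ we get $k(T+1)\ge e^{-T^5}$ on this ball.

Let $\chi(x)=(1-T|x-x_0|^2)_+^3$. Direct differentiation gives $\Delta\chi\ge-CT\chi$, hence $\cL\chi-\delta\chi\ge-CT\chi$. At time $T+1$ we discard capital down to $e^{-T^5}\chi$. On $[T+1,T+3]$ we set
\[
k=z(s)\chi,\qquad c=\cP(k)/2.
\]
Here $\log z$ is affine on $[T+1,T+2]$, and $z$ rises from $e^{-T^5}$ to $z_1=(T^{-6}e^{\rho T})^{1/(1-a)}$. Afterwards $z=z_1$. Then $k_s-\cL k+\delta k\le3T^5k$, so the plan is feasible if $\cP(k)\ge6T^5k$.

On the support of $\chi$,
\begin{gather*}
\Gamma_\mu*\phi(k)\ge\max\big\{\inf\phi,\ \Gamma_\mu(0)e^{-2/(T\mu^2)}\|k\|_{L^1}-C\big\},\\
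\Gamma_\eps*\phi(k)+\xi\le\Gamma_\eps(0)\|k\|_{L^1}+C .
\end{gather*}
Thus $R\ge\kappa$ there. If $z\le T^{1+n/2}$, concavity of $p$ gives $\cP(k)\ge\kappa e^{\kappa T}T^{-1-n/2}k$. If $z\ge T^{1+n/2}$, then $\|k\|_{L^1}\ge\kappa T$, so $R\ge\rho-C/T$ and
\[
\cP(k)\ge\kappa e^{\rho T}z_1^{a-1}k=\kappa T^6k.
\]
Both bounds suffice for large $T$.

During $[T+2,T+3]$, on $|x-x_0|\le T^{-1/2}/2$, we have $c\ge\kappa e^{\rho T}z_1^a=\kappa T^{-6a/(1-a)}e^{gT}$. This gives the welfare bound. After $T+3$ we again consume nothing and discard all output, and the remaining claims follow.
\end{proof}

\begin{theorem}\label{existence}
Let Assumption \ref{A} hold. If $\tau>\theta g$, the supremum of $\mathcal W$ over all plans is finite and attained. If $\tau<\theta g$, some plan has infinite welfare. The latter also holds for $\tau=\theta g$ when $a=0$ and $n\le2$.
\end{theorem}

\begin{proof}
Choose $T_0$ with $\mathsf K(0)\ge e^{-T_0^2}$. Apply Lemma \ref{restart} at time $0$, and then at the times $T_0+3j$, $j\ge1$. The resulting plan has welfare at least
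\[
\kappa_0\sum_{j\ge0}(T_0+3j)^{-N_0}e^{-\omega(T_0+3j)}.
\]
This diverges if $\omega<0$, and also if $\omega=0$ and $N_0\le1$.

Let $\omega>0$. The supremum is finite by Lemma \ref{apriori}. Take a maximizing sequence $(k_j,c_j)$. By (\ref{plan}), $(\partial_t-\alpha\Delta)k_j$ is the difference of a locally uniformly bounded function and a nonnegative measure. Testing with cutoff functions shows that these measures have locally uniformly bounded mass.

For a cutoff function $\zeta$ supported in $t>0$, $(\partial_t-\alpha\Delta)(\zeta k_j)$ is therefore a bounded measure plus the divergence of a bounded field, both supported in a fixed compact set. The heat kernel and its gradient are locally integrable in space-time. By the Kolmogorov--Riesz criterion, $(\zeta k_j)$ is relatively compact in $L^1$. Along a subsequence, $k_j\to k$ almost everywhere. Dominated convergence gives $\cP(k_j)\to\cP(k)$ almost everywhere, so the right side of (\ref{plan}) converges.

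The theorem of \citet{komlos} states that an $L^1$-bounded sequence on a finite measure space has a subsequence whose Ces\`aro means converge almost everywhere. We apply it to $(c_j)$, with the measure $e^{-(g+1)t}\psi\,dx\,dt$, and obtain means $\bar c_j\to c$. By Fatou's lemma, $(k,c)$ is a plan. By concavity, $\liminf\mathcal W(\bar c_j)$ is at least the supremum.

On finite time intervals, $\bar c_j^{\,\theta}$ is bounded in $L^{1/\theta}$ for the welfare measure, and is therefore uniformly integrable. The welfare of $\bar c_j$ after time $T$ is at most $Ce^{-\omega T}$, as in Lemma \ref{apriori}. Hence $\mathcal W(\bar c_j)\to\mathcal W(c)$, and $(k,c)$ is optimal.
\end{proof}

It remains to determine how fast an optimal economy grows, and where it produces.

\begin{theorem}\label{agglomeration}
Let Assumption \ref{A} hold and let $\tau>\theta g$. There is $N_1$ such that every optimal plan has the following properties for all large $T$.
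\begin{enumerate}
\item[(i)] Both $\int_0^T\mathsf C$ and $\int_0^T\mathsf Y$ lie between $T^{-N_1}e^{gT}$ and $Ce^{gT}$.
\item[(ii)] For each $l>0$ there is $C_l$ such that, for $T$ large depending on $l$, all but a fraction $T^{-l}$ of the output $\int_0^T\mathsf Y$ is produced at points $(x,t)$ with
\[
\Sigma(x,t)\le C_l\,\frac{\log T}{T}.
\]
At each time, the points of a bounded set $Q$ that satisfy this inequality lie in one ball of radius $C_{l,Q}\sqrt{\log T/T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $T_0$ large with $\mathsf K(0)\ge e^{-T_0^2}$, and let $\mathcal V(t)=\mathcal W(t,\infty)$. By optimality and Lemma \ref{restart}, $\mathcal V(t)\ge\underline v(t)$ at $t=0$ and at every regular time with $\mathsf K(t)\ge e^{-\hat t^2}$. Both functions are continuous and nonincreasing. We claim that $\mathcal V\ge\underline v/2$ everywhere.

Given $T$, let $s$ be the last time in $[0,T]$ with $\mathcal V(s)\ge\underline v(s)$. We may suppose that $s<T$. Then $\mathsf K(t)<e^{-\hat t^2}$ for almost all $t\in(s,T)$. Since $p(k)\le C(k^{a_1}+k)$, Jensen's inequality gives $\mathsf Y(t)\le Ce^{\rho t-a_1\hat t^2}$ for these times. We apply (\ref{budget}) between regular times approaching $s$ and $T$ from inside the interval. This yields
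\[
\mathcal W(s,T)\le Ce^{-\theta a_1\hat s^2/2}\le\underline v(s)/2,
\]
because $C$ does not depend on $T_0$ and $T_0$ is large. Hence $\mathcal V(T)\ge\underline v(s)/2\ge\underline v(T)/2$, as claimed.

Now let $T'=T-C_3\log T$. As $\mathcal V(T)\le Ce^{-\omega T}$, a large constant $C_3$ gives
\[
\mathcal W(T',T)=\mathcal V(T')-\mathcal V(T)\ge\kappa T^{-N_0}e^{-\omega T'}.
\]
By (\ref{budget}), $\int_0^T\mathsf C\ge\kappa T^{-N_0/\theta}e^{gT'}$ and $\int_0^T\mathsf Y\ge\int_0^T\mathsf C-\mathsf K(0)$. With Lemma \ref{apriori}, this proves (i).

Lemmas \ref{ratio} and \ref{apriori} give $\cP(k)\le Ce^{(g-\kappa\Sigma)t}$. The output produced before $T$ at points with $\Sigma>C_l(\log T)/T$ is therefore at most
\[
C\int_0^T\exp\big((g-\kappa C_l(\log T)/T)\,t\big)\,dt\le CT^{-\kappa C_l}e^{gT}.
\]
We choose $\kappa C_l>N_1+l$ and compare with (i). The last assertion follows from Lemma \ref{ratio}.
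\end{proof}

In economic terms, the planner chooses agglomeration however mobile capital is, even if $A_0$ and $k_0$ are constant. The saving rules of Section 3 reach the same growth exponent only intermittently. Indeed, (\ref{Iup}), (\ref{Mup}) and Lemma \ref{ignition} bound their cumulative output at $t=t_{j+1}-L$ by a multiple of $e^{gS_{j+1}}=e^{(g/q+o(1))t}$. By Theorem \ref{agglomeration}(i), none of the solutions in Theorem \ref{cycles} is an optimal plan.

The proof of the cycle law uses the specification $e^{tR}$, in which the current distribution of capital is weighted by calendar time. We have not shown that the law holds for small initial stocks or outside cases (I) and (II). The critical discount rate $\tau=\theta g$ remains undecided when $a>0$ or $n\ge3$. Finally, the planner internalizes the spillovers, and we make no claim that the optimum is a competitive equilibrium.

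\end{document}
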